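# How Much Can Adaptive Control Erase? A Square-Root Law for Learning Service Slowdown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dispatcher that reacts to congestion also removes the evidence that a server has slowed down. We determine how far this erasure can go in a system of $K$ parallel servers observed through independent steady-state snapshots of the queue lengths. We prove that $O(\sqrt K\log K)$ snapshots identify the slow server under every symmetric queue-length-based policy that either favors shorter queues or keeps the queues within a bounded range. The bound is uniform over loads above one half, is achieved by explicit statistics, and cannot be improved. The law fails once the dispatcher has memory: a batched version of join-the-shortest-queue forces order $K\log K$ snapshots, and no stable symmetric policy forces more.

*Keywords: adaptive information erasure, load balancing, observational data, sample complexity, slowdown detection.*

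## 1. Introduction

Large service systems, from data centers to hospital networks, are often monitored through their queues. A server that stops is noticed at once, but one that only slows down must be inferred from data. The dispatcher works against this inference. It steers jobs away from long queues and so removes the symptom the operator is looking for.

Kuang and Mendelson (2024) named this effect *adaptive information erasure*. They studied $K$ parallel servers, at most one of them slow, observed through snapshots of the queue lengths. They showed that under join-the-shortest-queue (JSQ), relative threshold tests on marginal congestion fail in heavy traffic. They then proposed the *potential action*, the routing decision the dispatcher would make in each sampled state. Their guarantee for independent samples holds in the heavy-traffic limit and asks for order $K^2\log K$ snapshots.

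Both results concern particular statistics. They leave open how much information the dispatcher destroys, which policies destroy the most, and how to recover what remains. We answer these questions for whole classes of policies at once.

### 1.1. Preview of Main Results

Fix the slowdown factor and require an error probability of at most $1/K$. The table gives the number of snapshots needed by the best decision rule, at the worst policy and load in each class. All policies treat the servers symmetrically.

| Class of policies | Snapshots | Worst case | Statistic attaining the rate |
|---|---|---|---|
| Memoryless, favoring shorter queues | $\Theta(\sqrt K\log K)$ | JSQ | Rank-weighted potential action |
| Memoryless, queues in a bounded range | $\Theta(\sqrt K\log K)$ | JSQ | Look-ahead potential action |
| Finite memory | $\Theta(K\log K)$ | Batched JSQ | Potential action |

The square root comes from the arrivals. Over one service time their number fluctuates by about $\sqrt K$. Routing decides where this fluctuation lands but cannot cancel it. In steady state, therefore, the net decreases of the individual queues over such a period add up to at least order $\sqrt K$. Every decrease requires a service completion, which is less likely at a slow server.

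Two obstacles remain. A snapshot shows levels rather than changes, and a policy might cancel the signal by rewarding completions with extra jobs. We overcome the first by running the known policy forward from each snapshot. For the second, we show that a memoryless symmetric dispatcher loses track of a server whenever its queue ties with others. When the queues occupy few levels, a reward therefore cannot reach the server that earned it. A dispatcher with memory has no such limitation.

**Potential Applications.** The upper bounds tell an operator how the monitoring effort should scale with the size of the system, without any stationary distribution being computed. The lower bounds show that two common design choices, square-root spare capacity and batched dispatch, can make slowdowns harder to find.

### 1.2. Literature Review

**Estimation and Learning in Queueing Systems.** The model, the reliability criterion and the potential action are due to Kuang and Mendelson (2024). Asanjarani et al. (2021) survey inference in queues. To our knowledge, the optimal number of snapshots has not previously been determined for a class of routing policies.

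**Inference from Steady-State Samples.** Estimating equations obtained from the generator of a stationary process go back to Hansen and Scheinkman (1995) and Baddeley (2000). Dettmer and Berg (2018) infer parameters by propagating snapshots forward in time. Our statistics use these ideas. The new part is the choice of test functions and the signal-to-noise bounds, which hold uniformly over policies. Our decision rule is a standard betting test (Shafer 2021).

**Many-Server Load Balancing.** Eschenfeldt and Gamarnik (2018) and Braverman (2020) analyze JSQ in the Halfin–Whitt regime, and Büke et al. (2026) treat heterogeneous servers. Our first lower bound uses Braverman's estimates. Cabral (2007) shows that slower servers are busier in a shared-queue model, and we need a related comparison for JSQ. Gamarnik et al. (2020) prove delay lower bounds over symmetric policies with limited memory and messaging. Our batched example borrows a classical fact from inventory theory: under batch ordering, the inventory position is uniform whatever the demand rate (Hadley and Whitin 1963).

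## 2. The System Model

**System Primitives.** There are $K\ge4$ servers, each with its own queue. Jobs arrive in a Poisson process of rate $\lambda\ge K/2$, and server $i$ completes them at exponential rate $\mu_i$. We write $Q_i(s)$ for the number of jobs at server $i$ at time $s$. Fix $\alpha\in(0,1)$ and put $\kappa=1-\alpha$. There are $K+1$ states of nature. Under $C_0$ all rates equal 1. Under $C_k$, server $k$ has rate $\alpha$ and the others have rate 1.

**Adaptive Congestion Control Policy.** A job that finds queue lengths $q$ joins server $i$ with probability $R_i(q)$. The vector $R(q)$ is the potential action. Such a policy is *memoryless*; memory is introduced in Section 6. We always assume that the policy is:

- *symmetric*: permuting the coordinates of $q$ permutes $R(q)$ in the same way;
- *stable*: under each $C_k$ the chain has a stationary distribution $\pi^k$.

The distribution $\pi^k$ is unique because the empty state is reachable from everywhere. Stability forces $\lambda<K-1+\alpha$. Both $\pi^0$ and $\bar\pi=\frac1K\sum_{k=1}^K\pi^k$ are exchangeable.

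**Data Collection.** The decision maker knows $R$, $\lambda$ and $\alpha$, and sees $N$ independent samples $Q^{(1)},\dots,Q^{(N)}$ from the stationary distribution. This is the sampling model of Sections 3 and 4 of Kuang and Mendelson (2024).

**Summary Statistic and Decision Rule.** A rule succeeds if it outputs $k$ under $C_k$ for $k\ge1$, and $\emptyset$ under $C_0$.

**Definition 1 (Reliability and Sample Complexity).** The reliability $p_+$ of a rule is its smallest success probability over the states of nature. For $\delta\in(0,1/2)$, $N^*(\delta)$ is the least $N$ at which some rule has $p_+\ge1-\delta$.

**Definition 2 (Elimination Rule).** A *score* is a map $g=(g_1,\dots,g_K)$ on states that is symmetric in the same sense as $R$. Given $\theta>0$, server $i$ is *cleared* if
$$\prod_{n=1}^N\big(1+\theta g_i(Q^{(n)})\big)\ge 2/\delta .$$
The rule outputs $i$ if $i$ is the only server not cleared, and $\emptyset$ otherwise.

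The following lemma reduces the analysis of this rule to two moment bounds. It is proved in Appendix A.1.

**Lemma 1.** *Suppose that $|g_1|\le\beta$, that $\mathbb E_{\pi^1}g_1\le0$, and that for both $\sigma\in\{\pi^0,\bar\pi\}$,*
$$\mathbb E_\sigma g_1\ge m>0,\qquad \mathbb E_\sigma g_1^2\le\beta\,\mathbb E_\sigma g_1 .$$
*Then the elimination rule with $\theta=1/(8\beta)$ has $p_+\ge1-\delta$ whenever $N\ge32(\beta/m)\log(2K/\delta)$.*

Throughout, $c$ and $C$ are positive universal constants, while $c_\alpha$, $C_\alpha$ and $K_0(\alpha)$ depend only on $\alpha$. We have not optimized them.

## 3. Failures of Any Summary Statistic: Tied Queues

Suppose $\|\pi^1-\pi^2\|_{TV}\le\varepsilon\le1/2$. The data under $C_1$ and $C_2$ can then be coupled to agree with probability at least $(1-\varepsilon)^N$. On that event a rule errs under one of the two, so
$$N^*(\delta)\ge\frac1{2\varepsilon}\log\frac1{2\delta}.\tag{1}$$
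By symmetry, $\pi^1(q)=\pi^2(q)$ whenever $q_1=q_2$. Hence
$$\|\pi^1-\pi^2\|_{TV}\le d_*:=\mathbb P_{\pi^1}(Q_1\ne Q_2).$$

A dispatcher can thus erase information by keeping queues exactly equal. JSQ does this well in the Halfin–Whitt regime, where nearly every server holds one job. Appendix A.2 proves the following.

**Theorem 1.** *Consider JSQ with uniform tie-breaking, $\lambda=K-1-\sqrt{K-1}$ and $K\ge K_0(\alpha)$. Then $d_*\le C/(\alpha\sqrt K)$, and so*
$$N^*(\delta)\ge c\,\alpha\sqrt K\,\log\frac1{2\delta}.$$
*Moreover, in every state of nature the expected number of queues longer than 2 is at most $C$.*

No policy can make ties much more frequent than this. The next two lemmas, proved in Appendix A.3, are the source of the square root in our upper bounds.

**Lemma 2.** *Take any policy, any rates $\mu_i\le1$ and any initial distribution. Let $1/\lambda\le t\le1$, and let $T$ be an independent uniform time in $[0,t]$. Then*
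$$\mathbb E\sum_i|Q_i(T)-Q_i(0)|\ge\sqrt{\lambda t}/16 .$$

**Lemma 3.** *For $\sigma\in\{\pi^0,\bar\pi\}$, we have $d(\sigma):=\mathbb P_\sigma(Q_1\ne Q_2)\ge1/(136\sqrt K)$.*

## 4. Rank-Weighted Potential Action Statistic: Monotone Policies

**Definition 3 (Monotone Policy).** A policy is monotone if $q_i\le q_l$ implies $R_i(q)\ge R_l(q)$.

Examples include JSQ, power-of-$d$-choices, random assignment, and joining a random idle queue (or a random queue if none is idle).

The potential arrival rate $\lambda R_i$ can be of order $K$, which makes it noisy. Under a monotone policy it is large only when few queues are at or below $q_i$. Weighting it by the rank of server $i$ therefore makes it bounded.

**Definition 4 (Rank-Weighted Potential Action).** Let
$$a_i(q)=\frac1K\sum_{l\ne i}\Big[\big(\lambda R_i(q)+\mathbb 1\{q_l>0\}\big)\mathbb 1\{q_l\le q_i\}-\big(1+\lambda R_l(q)\big)\mathbb 1\{q_l<q_i\}\Big],$$
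$$\eta_i(q)=\frac{K-1}{K^2}\,\#\{l:q_l<q_i\}+\frac{\mathbb 1\{q_i>0\}}{K^2}\,\#\{l\ne i:q_l\ge q_i\}.$$
The score is $g_i=a_i-\bar a+\kappa\eta_i$, where $\bar a=\frac1K\sum_la_l$.

Write $H^2(P,P')=\sum_q\big(\sqrt{P(q)}-\sqrt{P'(q)}\big)^2$ for the squared Hellinger distance. The next theorem is proved in Appendix A.4.

**Theorem 2.** *Suppose the policy is monotone.*

1. *The elimination rule with the rank-weighted score and $\theta=\kappa/2064$ has $p_+\ge1-\delta$ whenever*
$$N\ge C\kappa^{-2}\sqrt K\,\log(2K/\delta).$$
*The same rule keeps this guarantee if the true slowdown factor is any $\alpha'\in(0,\alpha]$ at which the system is stable.*
2. *We have $c\kappa^2d_*\le H^2(\pi^1,\pi^2)\le2d_*$, and $N^*(\delta)\le C\kappa^{-2}d_*^{-1}\log(2K/\delta)$.*

Part 2 identifies the mechanism of erasure for every monotone policy at every load we consider. The information in a snapshot is, up to constants, the probability that the slow queue differs from a given healthy one. Making the queues relatively close, as state space collapse does, is not enough to hide a slowdown. They must be exactly equal.

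## 5. Look-Ahead Potential Action Statistic: General Memoryless Policies

We now drop monotonicity. The routing map may be arbitrary, and may even be designed to hide a slowdown of size $\alpha$. We ask only that it keep the queues together.

**Definition 5 (Spread).** A *center* is a permutation-invariant function $\chi$ with $0\le\chi(q+e_i)-\chi(q)\le1/K$, where $e_i$ is the $i$th unit vector. Examples are zero and the average queue length. The system has *spread at most* $D\ge1$ if, for some center,
$$\mathbb E\,\#\{i:|Q_i-\chi(Q)|>D\}\le D\quad\text{under both }\pi^0\text{ and }\pi^1 .$$

The system in Theorem 1 has spread $O(1)$. More generally, consider the distance from a uniformly chosen queue to the center. A bounded exponential moment gives $D=O(\log K)$, and a bounded $r$th moment gives $D=O(K^{1/(r+1)})$.

The potential action asks where the next job would go. Our statistic asks how much a queue would grow over a short period if its server were slow. A completion that is promptly followed by a refill cancels out, and this removes most of the noise.

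**Definition 6 (Look-Ahead Potential Action).** Let $t=\kappa/12$ and $b=2D+3$, and let $T$ be an independent uniform time in $[0,t]$. The score is
$$g_i(q)=\mathbb E_{C_i}\big[\min\{Q_i(T)-q_i,\ b\}\ \big|\ Q(0)=q\big].$$

This score can be evaluated by simulating the policy for a fraction of one service time. The following is our main result, proved in Appendix A.5.

**Theorem 3.** *Let $K\ge K_0(\alpha)$, and consider any memoryless policy with spread at most $D\le K^{1/5}$. The elimination rule with the look-ahead score and $\theta=\kappa/(128b)$ has $p_+\ge1-\delta$ whenever*
$$N\ge C\kappa^{-5/2}D\sqrt K\,\log(2K/\delta).$$

Theorems 1–3 together give the square-root law. For fixed $\alpha$ and $\delta\le1/K$, the worst case of $N^*(\delta)$ over monotone policies and loads is of order $\sqrt K\log(1/\delta)$. The same holds over policies whose spread is at most a sufficiently large fixed constant.

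## 6. Potential Action under Policies with Memory

Now let the dispatcher keep a finite memory, updated at arrivals, which may contain server identities. Symmetry means that the policy commutes with relabeling the servers in both the queues and the memory. We assume a unique stationary distribution in each state of nature. Each snapshot also records the memory, so the potential action $R$ can still be computed.

**Definition 7 (Batched JSQ).** The arrivals are cut into consecutive batches of $h$ jobs. The first job of a batch joins a shortest queue, with uniform tie-breaking, and the rest of the batch follows it.

This policy stores one pointer and one counter. A slow server receives batches less often, but between batches it passes through the same queue lengths as the others, in nearly the same proportions of time. Appendix A.6 proves the following.

**Theorem 4.**

1. *For every stable symmetric policy, with or without memory, the elimination rule with score $g_i=\lambda R_i-\alpha\mathbb 1\{q_i>0\}$ and $\theta=\kappa/(64K)$ has $p_+\ge1-\delta$ whenever $N\ge C\kappa^{-2}K\log(2K/\delta)$.*
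2. *Batched JSQ is stable whenever $\lambda<\sum_i\mu_i$. Fix $K\ge K_0(\alpha)$. If $h$ is large enough, and $\lambda$ is then close enough to $K-1+\alpha$, we have $\|\pi^1-\pi^2\|_{TV}\le C_\alpha/K$, and so*
$$N^*(\delta)\ge c_\alpha K\log\frac1{2\delta}.$$

For $\delta\le1/K$, the potential action of Kuang and Mendelson, corrected for idleness, is therefore minimax optimal up to constants over this wider class.

## 7. Concluding Remarks

Adaptive information erasure has a sharp limit. A memoryless dispatcher that is monotone or keeps the queues together leaks at least order $K^{-1/2}$ of information per snapshot. With memory the leak can fall to order $K^{-1}$, and no further.

We do not know the worst case for memoryless policies that are neither monotone nor of small spread; it lies between the two rates. We also do not know whether the factor $D$ in Theorem 3 is needed. Finally, our results assume independent snapshots and a known policy, and it would be valuable to relax either assumption.

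## Appendix A: Proofs

*Preliminaries.* We drive server $i$ by an independent Poisson process of potential services of rate $\mu_i$. Let $A(s)$ count the arrivals in $[0,s]$, let $S=\sum_iQ_i$, and let $B$ be the number of busy servers.

Suppose $f$ changes by a bounded amount at each transition. In steady state, with $\mathcal L$ the generator,
$$\mathbb E\big[f(Q(s))-f(Q(0))\big]=0\qquad\text{and}\qquad\mathbb E\,\mathcal Lf(Q)=0.\tag{2}$$
No moments of $Q$ are needed. The first identity follows by truncating $f$ and using dominated convergence, and the second then follows from Dynkin's formula. Taking $f=S$ gives $\lambda=\sum_i\mu_i\mathbb P(Q_i>0)$. Hence
$$\lambda\le\mathbb E_\sigma B\le\lambda+\kappa,\qquad\sigma\in\{\pi^0,\bar\pi\}.\tag{3}$$

### A.1. Proof of Lemma 1

The product for the slow server has mean at most 1. By Markov's inequality, that server is cleared with probability at most $\delta/2$.

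By symmetry, the law of $g_1$ under $\bar\pi$ is the mixture of its laws under $\pi^1$ and $\pi^2$, with weights $1/K$ and $1-1/K$. Thus $\mathbb E_{\pi^2}g_1\ge\mathbb E_{\bar\pi}g_1$ and $\mathbb E_{\pi^2}g_1^2\le2\mathbb E_{\bar\pi}g_1^2$. So in every state of nature, each healthy server $i$ has $\mathbb Eg_i\ge m$ and $\mathbb Eg_i^2\le2\beta\,\mathbb Eg_i$.

Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$,
$$\mathbb E(1+\theta g_i)^{-1}\le1-\theta(1-4\theta\beta)\mathbb Eg_i\le1-\frac m{16\beta}.$$
Apply Markov's inequality to the reciprocal of the product. Server $i$ fails to be cleared with probability at most $(2/\delta)e^{-Nm/(16\beta)}\le\delta/(2K^2)$. A union bound finishes the proof. ∎

### A.2. Proof of Theorem 1

We use the following case of Braverman (2020, Theorem 2 and display (1.3) of the arXiv version). Under JSQ with $n$ unit-rate servers and arrival rate $n-\sqrt n$, the stationary expected number of queues of length at least 2 is at most $C\sqrt n$. The expected number of length at least 3 is at most $C$.

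*The healthy servers.* Take $n=K-1$. Under $C_0$ or $C_1$, couple servers $2,\dots,K$ with this $n$-server system, using the same arrivals and the same potential services at equal ranks. Adding a job to the smallest entry preserves the componentwise order of sorted vectors. So does removing a job, if there is one, at a given rank. Server 1 only takes arrivals away from servers $2,\dots,K$, so their sorted queue lengths are dominated by those of the $n$-server system.

This proves the last claim of the theorem, and gives $\mathbb P_{\pi^1}(Q_2\ge2)\le C/\sqrt K$. Flow conservation gives
$$(K-1)\,\mathbb P_{\pi^1}(Q_2=0)\le\sum_i\mu_i-\lambda\le\sqrt{K-1}+1.$$

*The slow server.* Let $\tau$ swap the first two coordinates. We claim that
$$\pi^1(q)\le\pi^1(\tau q)\quad\text{whenever }q_1<q_2.\tag{4}$$
Let $G$ be the rate matrix. Decomposing at the last visit to $\{q_1=q_2\}$ gives
$$\pi^1(q)=\sum\pi^1(x_0)\prod_{r=1}^{n}\frac{G(x_{r-1},x_r)}{|G(x_r,x_r)|}.$$
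The sum is over paths $x_0,\dots,x_n=q$ of any length on which the first two queues are tied at $x_0$ only.

Apply $\tau$ to such a path. The starting point, the arrival rates and the departure rates of servers $3,\dots,K$ are unchanged. A denominator changes only at a state where the first queue is empty, and there it decreases by $\kappa$.

If the path has $\nu_1$ departures from server 1 and $\nu_2$ from server 2, the factor $\alpha^{\nu_1}$ becomes $\alpha^{\nu_2}$. Under JSQ, server 2 can receive a job only at the first step. Hence $1\le q_2-q_1\le1+\nu_1-\nu_2$, so $\nu_1\ge\nu_2$. Every path weight weakly increases, which proves (4).

By (4), $\mathbb P_{\pi^1}(Q_1=0)\le\mathbb P_{\pi^1}(Q_2=0)$. Next, (2) with $f=(q_i-1)^+$ gives $\mu_i\mathbb P(Q_i\ge2)=\lambda\mathbb E[R_i\mathbb 1\{Q_i\ge1\}]$. Since $R_1(q)>0$ forces $q_1\le q_2$, (4) yields $\alpha\,\mathbb P_{\pi^1}(Q_1\ge2)\le\mathbb P_{\pi^1}(Q_2\ge2)$. Therefore
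$$d_*\le\mathbb P_{\pi^1}(Q_1\ne1)+\mathbb P_{\pi^1}(Q_2\ne1)\le\frac C{\alpha\sqrt K},$$
and (1) completes the proof. ∎

### A.3. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Put $V(s)=\mathbb E\sum_i|Q_i(s)-Q_i(0)|$ and $\Gamma(s)=\sum_i\mu_i\mathbb 1\{Q_i(s)>0\}$. Write the number of departures by time $s$ as $\int_0^s\Gamma(r)\,dr+\mathcal M(s)$. Potential services are independent of $Q(0)$ and of the arrivals, so $\mathbb E[\mathcal M(s)\mid Q(0),A]=0$. Conservation of jobs reads
$$A(s)-s\Gamma(0)-\mathcal M(s)=S(s)-S(0)+\int_0^s\big(\Gamma(r)-\Gamma(0)\big)dr .$$
By the conditional Jensen inequality,
$$\mathbb E|A(s)-s\Gamma(0)|\le V(s)+\int_0^sV(r)\,dr.$$

Since $A(s)$ is independent of $\Gamma(0)$, the left side is at least $\frac12\mathbb E|X|$, where $X$ is the difference of two independent Poisson variables of mean $x=\lambda s$. For $s\ge t/2$ we have $x\ge1/2$, so $\mathbb EX^2=2x$ and $\mathbb EX^4=2x+12x^2\le16x^2$. Hölder's inequality gives
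$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge\sqrt{x/2}.$$
Hence $V(s)+\int_0^sV\ge\sqrt{\lambda t}/4$ on $[t/2,t]$. Averaging over $s\in[0,t]$ gives $(1+t)\,\mathbb EV(T)\ge\sqrt{\lambda t}/8$. ∎

*Proof of Lemma 3.* Run the stationary process under $C_0$, or under $C_k$ with $k$ uniformly random. This process is exchangeable and has marginal law $\sigma$.

The quantity $Q_1+\mathbb 1\{Q_1<Q_2\}$ decreases only when server 1 or 2 completes a job while $Q_1\ne Q_2$, and then by at most one. It differs from $Q_1$ only when $Q_1\ne Q_2$. So for $s\le1$,
$$\mathbb E\big(Q_1(0)-Q_1(s)\big)^+\le(2s+1)d(\sigma)\le3d(\sigma).$$
By (2), $\mathbb E|Q_1(s)-Q_1(0)|\le6d(\sigma)$. Apply Lemma 2 with $t=1$ in each state of nature and average. This gives $6Kd(\sigma)\ge\sqrt{K/2}/16$. ∎

### A.4. Proof of Theorem 2

*Part 1.* Let $\psi_i(q)=\frac1K\sum_l(q_i-q_l)^+$ and $f_i=\psi_i-\frac1K\sum_l\psi_l$. By inspection of the transitions, $a_i$ is the generator under $C_0$ applied to $\psi_i$, and
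$$\eta_i(q)=\big(f_i(q)-f_i(q-e_i)\big)\mathbb 1\{q_i>0\}.$$
If server 1 has rate $\alpha'\le\alpha$, the generator applied to $f_1$ is therefore $a_1-\bar a+(1-\alpha')\eta_1$. By (2),
$$\mathbb E_{\pi^1}g_1=(\alpha'-\alpha)\,\mathbb E_{\pi^1}\eta_1\le0.$$

Monotonicity gives $R_i(q)\,\#\{l:q_l\le q_i\}\le1$. Since $\lambda\le K$, it follows that $|a_i|\le2$. Let $\phi=\frac1K\#\{l:q_l\ne q_1\}$. Tied servers have equal values of $a_i$, so
$$|a_1-\bar a|\le4\phi,\qquad 0\le\eta_1\le\min\{1,\ \phi+1/K\}.\tag{5}$$

Let $\sigma\in\{\pi^0,\bar\pi\}$ and $d=d(\sigma)$. Exchangeability gives $\mathbb E_\sigma(a_1-\bar a)=0$ and $\mathbb E_\sigma\phi\le d$. Hence
$$\mathbb E_\sigma g_1=\kappa\,\mathbb E_\sigma\eta_1\ge\kappa(1-1/K)^2\,d/2\ge\kappa d/8,\tag{6}$$
$$\mathbb E_\sigma g_1^2\le32d+2\kappa\,\mathbb E_\sigma\eta_1\le(258/\kappa)\,\mathbb E_\sigma g_1.$$
Lemma 3 holds for every slowdown factor. So Lemma 1 applies with $\beta=258/\kappa$ and $m=\kappa/(1088\sqrt K)$.

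*Part 2.* Let $H=H(\pi^1,\sigma)$. By the Cauchy–Schwarz inequality, every bounded $f$ satisfies
$$|\mathbb E_\sigma f-\mathbb E_{\pi^1}f|\le H\,\big(2\mathbb E_\sigma f^2+2\mathbb E_{\pi^1}f^2\big)^{1/2}.$$
By (5), $g_1^2\le50\phi+2/K^2$. Also $\mathbb E_{\pi^1}\phi\le d_*$, and $K^{-2}\le136d$ by Lemma 3. Taking $f=g_1$ and then $f=\mathbb 1\{q_1\ne q_2\}$, and using (6), we obtain
$$\kappa d\le CH\sqrt{d+d_*},\qquad|d_*-d|\le CH\sqrt{d+d_*}.$$
Since $d+d_*\le2d+|d_*-d|$, it follows that $H^2\ge c\kappa^2d_*$.

Convexity and symmetry give $H^2(\pi^1,\bar\pi)\le H^2(\pi^1,\pi^2)$. So any two of $\pi^0,\dots,\pi^K$ are at squared distance at least $c\kappa^2d_*$. The bound $H^2(\pi^1,\pi^2)\le2d_*$ holds because the two laws agree on $\{q_1=q_2\}$.

Finally, apply Markov's inequality to the square root of each likelihood ratio. The maximum likelihood rule errs with probability at most $K\exp(-c\kappa^2d_*N/2)$. ∎

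### A.5. Proof of Theorem 3

*Proof outline.* We verify the conditions of Lemma 1. Clearly $|g_1|\le b$, and $\mathbb E_{\pi^1}g_1\le0$ by (2). For the remaining conditions we start from an exchangeable law, where the net increases and decreases of a healthy queue nearly balance. Slowing the server suppresses the decreases. The main step shows that it does not suppress the increases.

Fix $\sigma\in\{\pi^0,\bar\pi\}$. Let $\mathbb P_0$ be the law of the process started from $\sigma$ with all rates equal to 1. Let $\nu(s)$ count the departures from server 1, and put
$$\Delta=Q_1(T)-Q_1(0),\qquad v=\mathbb E_0|\Delta|,\qquad\epsilon=DK^{-19/20}.$$
From a fixed initial law, slowing server 1 changes the path measure on $[0,s]$ by the likelihood ratio
$$W(s)=\alpha^{\nu(s)}\exp\Big(\kappa\int_0^s\mathbb 1\{Q_1(r)>0\}\,dr\Big).$$
In particular,
$$\mathbb E_\sigma g_1=\mathbb E_0\big[W(T)\min\{\Delta,b\}\big].\tag{7}$$

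**Step 1: few levels and few large increases.** Let $M(s)$ be the number of distinct queue lengths at time $s$. We show that
$$\sup_{s\le t}\mathbb E_0M(s)\le5K\epsilon,\qquad\mathbb E_0(\Delta-b)^+\le3\epsilon.\tag{8}$$

Put $z_i=Q_i-\chi(Q)$ and $O(s)=\#\{i:|z_i(s)|>D\}$. Let $\varphi(z)=\operatorname{sign}(z)(|z|-D-1)^+$. Let $U_i$ be the total upward variation of $\varphi(z_i)$ on $[0,t]$, and $U=\sum_iU_i$. Then $Q_i(T)-Q_i(0)\le2D+2+U_i+A(t)/K$, so
$$M(s)\le2D+1+O(s),\qquad\sum_i\big(Q_i(T)-Q_i(0)-b\big)^+\le U+(A(t)-K)^+.\tag{9}$$

Consider first the stationary process under $C_0$ or $C_1$. The variable $z_i$ falls only at a departure from $i$ (rate at most 1, size at most 1) or at an arrival elsewhere (rate at most $K$, size at most $1/K$). Such a step changes $\varphi(z_i)$ only if $|z_i|>D$. By (2), the expected upward and downward variations are equal. Hence $\mathbb EU\le2tD\le D$, and $\mathbb EO(s)\le D$ by assumption.

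Let $F$ be $U$ or $O(s)$. We claim that $\mathbb E_0F\le K^{1/20}D+1$. For $\sigma=\pi^0$ this was just shown.

For $\sigma=\bar\pi$, note that $F$ is invariant under relabeling. So $\mathbb E_0F=\mathbb E'F$, where $\mathbb P'$ starts from $\pi^1$ with all rates equal to 1. The stationary process under $C_1$ has density $W(t)\ge\alpha^{\nu(t)}$ with respect to $\mathbb P'$. Each transition adds at most 1 to $U$, so $\mathbb E'F^2\le CK^2$. With $n=\log K/(20\log(1/\alpha))$,
$$\mathbb E'F\le\alpha^{-n}D+CK\,\mathbb P'(\nu(t)>n)^{1/2}\le K^{1/20}D+1$$
for $K\ge K_0(\alpha)$, because this Poisson tail decays faster than any power of $K$.

Finally, $\mathbb E(A(t)-K)^+\le\lambda t/(4(K-\lambda t))\le1$. Now (8) follows from (9) and exchangeability.

**Step 2: a queue that grows has rarely completed a job.** We show that
$$\mathbb E_0\big[(\Delta^+\wedge b)\,\mathbb 1\{\nu(T)=0\}\big]\ge(1-2t)\,\mathbb E_0[\Delta^+\wedge b]-6b\epsilon/t.\tag{10}$$

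Let $X_j$ be the number of servers at level $j$, that is, with $j$ jobs. By symmetry, $X=(X_j)$ is a Markov chain under $\mathbb P_0$. Each of its transitions is an arrival or a departure at some level $j$, and departures at level $j\ge1$ occur at rate $X_j$.

We construct $Q_1$ from $X$ as follows. Draw $Q_1(0)$ from the distribution $X(0)/K$. Given $X$, independently *mark* each transition at level $j$ with probability $1/X_j$, evaluated just before the transition. Let $Q_1$ move at the marked transitions at its own level. Tied servers have equal arrival rates and equal departure rates, so $(X,Q_1)$ has the correct generator and initial law.

Define a second process $Z$, with $Z(0)=Q_1(0)$, which moves up at the marked arrivals at its own level and ignores all departures. Then $Z\ge Q_1$ at all times, since the two move up together whenever they are equal. They coincide until the first marked departure at the level of $Z$, which is the first departure from server 1.

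Let $\mathcal G$ be generated by $X$, $Q_1(0)$, $T$ and the marks of the arrivals. Let $\Lambda(s)$ be the sum of the marking probabilities of the departures that occur at the level of $Z$ during $[0,s]$. Both $Z$ and $\Lambda$ are $\mathcal G$-measurable, and a union bound gives
$$\mathbb P_0\big(\nu(s)=0\mid\mathcal G\big)\ge1-\Lambda(s).\tag{11}$$

While $Z\ge1$ and $X_Z\ge1$, the process $\Lambda$ jumps by $1/X_Z$ at rate $X_Z$. Otherwise it is constant. Its compensator at time $s$ is therefore at most $s$, and the compensated process has predictable variation at most $\int_0^s\mathbb 1\{X_Z\ge1\}/X_Z\,dr$. Stop it when $\Lambda$ first exceeds $2t$. Chebyshev's inequality gives
$$\mathbb P_0(\Lambda(t)>2t)\le\frac1{t^2}\int_0^t\mathbb E_0\left[\frac{\mathbb 1\{\Lambda(s)\le2t,\ X_{Z(s)}(s)\ge1\}}{X_{Z(s)}(s)}\right]ds .$$

On $\{\Lambda(s)\le2t\}$, (11) shows that $Q_1(s)=Z(s)$ with conditional probability at least $1-2t\ge5/6$. The integrand is therefore at most
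$$\frac65\,\mathbb E_0\frac1{X_{Q_1(s)}(s)}=\frac65\,\frac{\mathbb E_0M(s)}K\le6\epsilon,$$
by exchangeability and (8). So $\mathbb P_0(\Lambda(t)>2t)\le6\epsilon/t$.

Let $\zeta=(Z(T)-Z(0))\wedge b$. It is $\mathcal G$-measurable and at least $\Delta^+\wedge b$, with equality when $\nu(T)=0$. By (11), the left side of (10) is at least $(1-2t)\,\mathbb E_0[\zeta\,\mathbb 1\{\Lambda(t)\le2t\}]$. This proves (10).

**Step 3: the signal.** Put $p^\pm=\mathbb E_0\Delta^\pm$, so that $v=p^++p^-$. By exchangeability,
$$K(p^+-p^-)=\mathbb E_0\int_0^T(\lambda-B(s))\,ds.$$
Using (3) and $|B(s)-B(0)|\le\sum_i|Q_i(s)-Q_i(0)|$, we get
$$|p^+-p^-|\le tv+t/K.\tag{12}$$

If $\nu(T)=0$, then $W(T)\ge1$. If $\Delta<0$, then $\nu(T)\ge1$, so $W(T)\le\alpha e^{\kappa t}\le1$. Combining (7), (8), (10) and (12),
$$\begin{aligned}\mathbb E_\sigma g_1&\ge(1-2t)p^+-\alpha e^{\kappa t}p^--3\epsilon-6b\epsilon/t\\&\ge\frac v2\Big[(1-2t)(1-t)-\alpha e^{\kappa t}(1+t)\Big]-\frac1K-3\epsilon-\frac{6b\epsilon}t .\end{aligned}$$

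The bracket is at least $(1-3t)-(\alpha+3t)=\kappa/2$. Since $D\le K^{1/5}$, the error terms total at most $C\kappa^{-1}K^{-11/20}$. Lemma 2 gives $v\ge\sqrt\kappa/(80\sqrt K)$. Hence, for $K\ge K_0(\alpha)$,
$$\mathbb E_\sigma g_1\ge\frac{\kappa v}8\ge\frac{\kappa^{3/2}}{640\sqrt K}.$$

Since $W(T)\le2$, we also have
$$\mathbb E_\sigma g_1^2\le b\,\mathbb E_\sigma|g_1|\le2bv\le(16b/\kappa)\,\mathbb E_\sigma g_1.$$
Lemma 1 applies with $\beta=16b/\kappa$, and $b\le5D$ gives the theorem. ∎

### A.6. Proof of Theorem 4

*Part 1.* Lemma 1 and identities (2) and (3) hold unchanged when the state includes the memory. By (2) with $f=q_1$, we have $\mathbb E_{\pi^1}g_1=0$. For $\sigma\in\{\pi^0,\bar\pi\}$, symmetry gives $\mathbb E_\sigma R_1=1/K$. So by (3),
$$\mathbb E_\sigma g_1\ge\kappa(\lambda-\alpha)/K\ge\kappa/4.$$
Also $|g_1|\le K$ and $\mathbb E_\sigma g_1^2\le K\,\mathbb E_\sigma|g_1|\le2K$. Apply Lemma 1 with $\beta=8K/\kappa$.

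*Part 2: stability.* Observe the queues just before each batch starts. In this embedded chain, the drift of $\sum_iq_i^2$ is at most
$$2h\min_iq_i-2(h/\lambda)\sum_i\mu_iq_i+\text{constant}.$$
We have $\min_iq_i\le\sum_i\mu_iq_i/\sum_i\mu_i$, so Foster's criterion applies when $\lambda<\sum_i\mu_i$.

*Part 2: the distance bound.* Work with the stationary process under $C_1$, indexed by all real times. Let the *pointer* $k$ be the server that was assigned the latest batch. Let $\ell\in\{0,\dots,h-1\}$ be the number of jobs of that batch still to arrive. Put $Y=Q+\ell e_k$. Then $Y$ changes only at departures and at batch starts, when a smallest coordinate jumps by $h$. Let $\Xi=(Y\bmod h,\ S)$.

Call a state *regular* if $\max Y-\min Y<h$ and $k$ is the unique maximizer of $Y$. A regular state is determined by $\Xi$. Indeed, $\sum_iY_i=S+\ell$ determines $\ell$ modulo $h$, and hence determines $\sum_iY_i$. At most one vector with given residues and sum has range less than $h$.

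We show that $\Xi$ reveals almost nothing and that most states are regular. Fix $K$, let $\lambda\uparrow K-1+\alpha$, and then let $h\to\infty$. The symbol $o(1)$ refers to this iterated limit, and constants in $O(\cdot)$ may depend on $K$ and $\alpha$.

**Step 1: $\Xi$ is nearly uniform.** An arrival adds $(0,1)$ to $\Xi$, and a departure from $i$ adds $(-e_i,-1)$. These steps generate the group $\mathbb Z_h^K\times\mathbb Z$. Potential services are wasted at total rate $K-1+\alpha-\lambda$, which tends to zero.

So for fixed $s$, with probability tending to one, $\Xi(s)-\Xi(0)$ is a combination of these steps with independent Poisson coefficients that are independent of $\Xi(0)$. As $s\to\infty$, the law of such a combination becomes invariant in total variation under any fixed shift. By stationarity, the law of $\Xi$ has the same property as $\lambda\uparrow K-1+\alpha$. Averaging over shifts gives two facts:

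- (a) The laws of $\Xi$ under $\pi^1$ and $\pi^2$ are within $o(1)$ in total variation. Both are close to the product of the uniform law and the law of $S$.
- (b) The pair $(Y\bmod h,\ S\bmod Kh)$ is within $o(1)$ of uniform.

**Step 2: a typical past.** Let $\Omega$ be the event that both of the following hold:

- The residues of $Y(0)$ are at pairwise circular distance more than $h^{7/8}$.
- For all $u\ge0$, the numbers of arrivals and of departures from each server $i$ in $(-u,0]$ are within $h^{-1/4}(h+u)$ of $\lambda u$ and $\mu_iu$, respectively.

Then $\mathbb P(\Omega)=1-o(1)$. This follows from (b), Doob's inequality on dyadic blocks for the Poisson processes, and the maximal ergodic inequality for the wasted services. We work on $\Omega$.

Let $i$ maximize $Y(0)$. Let its last batch start at time $-u$, and let $y$ be the minimum of $Y$ just before that time. Let $\nu_l$ and $j_l$ count the departures and batch starts at server $l$ in $(-u,0]$. Then
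$$Y_i(0)=y+h-\nu_i,\qquad Y_l(0)\ge y+j_lh-\nu_l.\tag{13}$$
Also $KY_i(0)\ge S(0)\ge Ky-o(1)(h+u)$. Hence $\alpha u\le h+o(1)(h+u)$, so $u\le2h/\alpha$. All counts over subintervals of $(-u,0]$ are therefore within $O(h^{3/4})$ of their nominal values.

**Step 3: if $i$ is healthy, the state is regular.** Since $\mu_l\le\mu_i$, we have $Y_i-Y_l\le h+O(h^{3/4})$ throughout $[-u,0]$, for every $l$. At time 0, the separation of residues improves this to $Y_i-Y_l<h$.

Suppose the latest batch went to some $k\ne i$. Then $Y_k\ge Y_i-O(h^{3/4})$ just after that batch started, and hence also at time 0. Since $Y_k(0)\le Y_i(0)$, this contradicts the separation. So $k=i$.

**Step 4: the slow server is rarely the maximizer.** Suppose $i=1$. For $l\ne1$, write $Y_1(0)-Y_l(0)=\rho_l+w_lh$, with $0\le\rho_l<h$ and integers $w_l\ge0$. Put $w=\sum_{l\ne1}w_l$ and $j=\sum_{l\ne1}j_l$. For integers $r\ge0$ define
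$$x_r=\frac{\kappa(r+2)h}{K-1},\qquad n_r=\sum_{l\ne1}\#\{a\in\mathbb Z_+:\rho_l+ah\le x_r\},$$
and let $J=\max\{r:n_r\ge r\}$. This is a finite function of the residues.

At most $(j+1)h$ jobs arrive in $(-u,0]$, and $\lambda\ge K-1$. So $\nu_l-\nu_1\le\kappa u+O(h^{3/4})\le x_j$ for large $h$. By (13),
$$\rho_l+(w_l+j_l-1)h\le x_j.$$
Thus the $l$th summand of $n_j$ is at least $w_l+j_l$. Summing over $l$ gives $w+j\le n_j\le n_{w+j}$, and so $w\le J$.

Now $S=KY_1-\sum_{l\ne1}\rho_l-wh-\ell$, and the residues determine $KY_1$ modulo $Kh$. Given the residues, $S\bmod Kh$ must therefore lie in a set of at most $(J+1)h$ values. By (b),
$$\mathbb P(\Omega,\ i=1)\le(1+\mathbb EJ)/K+o(1),$$
where $\mathbb EJ$ is computed with independent uniform $\rho_l$.

Under that law, each summand of $n_r$ takes at most two consecutive integer values. So $n_r$ is a sum of independent Bernoulli variables, with mean at most $\kappa r+3$ when $h\ge K$. Chernoff's bound gives
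$$\mathbb P(n_r\ge r)\le e^{3/\kappa}(\kappa e^{1-\kappa})^r.$$
Since $\kappa e^{1-\kappa}<1$, we obtain $\mathbb EJ\le C_\alpha$.

The state is thus regular with probability at least $1-C_\alpha/K-o(1)$ under $\pi^1$, and by symmetry under $\pi^2$. Together with (a), this gives $\|\pi^1-\pi^2\|_{TV}\le2C_\alpha/K+o(1)$. Inequality (1) completes the proof. ∎
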